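# The Dickson transform of a T-palindromic matrix polynomial: complete eigenstructure, rigidity and optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gemignani and Noferini associate with a regular $n\times n$ T-palindromic matrix polynomial of degree $2k$ a $2n\times 2n$ polynomial of degree at most $k+1$ in $y=\lambda+\lambda^{-1}$. They determine its Jordan structure for $\lambda\neq 0,\pm1,\infty$. We give a skew-symmetric transform of the same size and of degree at most $k$. Its complete eigenstructure is determined over any algebraically closed field, with singular polynomials allowed and no point excluded.

For regular complex polynomials we then consider all constructions, holomorphic in $y$, that multiply the multiplicities of the roots in $y$ by $r$ and keep semisimple eigenvalues $\lambda\ne\pm1$ semisimple. If such a construction is locally Lipschitz, its Jordan structure is forced at every finite point. Suppose that $n\ge2$ and that the construction is $C^1$ and is defined, at all finite $y$, for all polynomials without the eigenvalues $0,\pm1,\infty$. Then $r$ is even, the size is at least $2n$, and, for polynomial constructions, size times degree is at least $2nk$. Up to constant equivalence, our transform is the only linear one of size $2n$ and degree at most $k$.

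## 1. Introduction

A structured eigensolver is expected to respect the symmetries of the spectrum, and if possible to profit from them. A T-palindromic matrix polynomial of degree $2k$ takes, after division by $\lambda^k$, the form
$$P(\lambda)=\sum_{j=-k}^{k}A_j\lambda^j,\qquad A_{-j}=A_j^T .$$
Its eigenvalues come in pairs $\lambda,\lambda^{-1}$. The Dickson variable $y=\lambda+\lambda^{-1}$ merges each pair into one unknown, and $\det P(\lambda)=p_P(y)$ for a scalar polynomial $p_P$. The matrix $P$ itself is in general not a function of $y$.

For $k=1$ the usual remedy is Lin's $(S+S^{-1})$-transform [13]. Huang, Lin and Qian [9] use it to obtain a skew-Hamiltonian pencil with doubled eigenvalues, and higher even degrees are brought to this case by a palindromic quadratization in [10]. Gemignani and Noferini [6] treat any $k$ directly. They write $P=B(y)+wC(y)$, with $w=\lambda-\lambda^{-1}$, and set
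$$M(y)=\begin{pmatrix}B(y)&(y^2-4)C(y)\\ C(y)&B(y)\end{pmatrix}.$$
Their main structural result [6, Proposition 3] concerns a regular complex $P$ and $\lambda_0\ne0,\pm1,\infty$. It states that the Jordan structure of $M$ at $\lambda_0+\lambda_0^{-1}$ is the union of those of $P$ at $\lambda_0$ and $\lambda_0^{-1}$. They show by an example that this fails at $\pm1$. They also note that $M$ has $2n$ extra infinite eigenvalues when $A_k$ is not symmetric.

Noferini [16] later found the complete eigenstructure of a matrix polynomial after any rational substitution. That theorem passes from polynomials in $y$ to polynomials in $\lambda$, and it does not describe $M$ at $y=\pm2$. Bini and Noferini [3] avoid the extra infinite eigenvalues by working with the scalar $p_P$, which does not retain the Jordan structure.

The transform $M$ thus has three drawbacks: its degree is too high, its structure changes at $\pm1$, and every eigenvalue is doubled. We show that the first can be removed, and that under mild smoothness assumptions the other two cannot.

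1. We construct a skew-symmetric $2n\times2n$ polynomial $K_P(y)$ of degree at most $k$, with Pfaffian $\pm p_P$. We determine all its partial multiplicities and minimal indices (Proposition 1). The polynomial $P$ may be singular, and the field is any algebraically closed one. Over $\mathbb C$ this also gives the structure of $M$ at $\pm2$.

2. For regular complex $P$ we call *$r$-fold reduction* any matrix function $T_P(y)$, continuous in $(P,y)$ and holomorphic in $y$, that has the zeros of $p_P^{\,r}$ and keeps semisimple eigenvalues $\lambda\neq\pm1$ semisimple. Its size is arbitrary, and it may depend nonlinearly on $P$. Every locally Lipschitz reduction has the same Jordan structure as $K_P$ at every finite point, apart from the number of copies (Proposition 2).

3. We determine exactly near which pairs $(P,y_0)$ a $C^1$ reduction with odd $r$ exists. For $n\ge2$, none is defined on all polynomials without the eigenvalues $0,\pm1,\infty$. Among $C^1$ reductions with that domain, $K_P$ has the least size and the least product of size and degree (Proposition 3). It is the only linear one of size $2n$ and degree at most $k$, up to constant factors (Proposition 4).

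Several ingredients are classical. The matrix $K_P$ is a transfer of a Hermitian form in the sense of [17], and for $k=1$ it is the pencil of [9] up to signs and a block permutation. The splitting of Jordan blocks at $\pm1$ is the one known for a matrix function at a critical point [8, Section 6.2]. Items 2 and 3 are in the spirit of nonlinear preserver theorems such as [2], but I am not aware of earlier results of this kind for palindromic problems.

Section 2 fixes the notation, and Section 3 analyses $K_P$. Section 4 gives two local lemmas, which are applied to arbitrary reductions in Section 5. Section 6 lists the questions that remain open.

## 2. Theoretical preliminaries on Jordan structures and minimal indices

Let $n,k\ge1$. For a matrix function $X(\lambda)$ put $X^*(\lambda)=X(1/\lambda)^T$; no complex conjugation is involved. Thus $y^*=y$, $w^*=-w$ and $w^2=y^2-4$. The eigenstructure of $P=\sum_{j=-k}^kA_j\lambda^j$ means that of $\lambda^kP$. Its structure at $\infty$ is that of $\lambda^kP(1/\lambda)$ at $0$.

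Over $\mathbb C$, let $\mathcal P$ be the vector space of all such $P$ with $P^*=P$. Its elements are the sums $B(y)+wC(y)$, where $B$ is symmetric of degree at most $k$ and $C$ is skew-symmetric of degree at most $k-1$. If $\lambda_0\neq0,\pm1$, every matrix is the value at $\lambda_0$ of some element $S+wW$ of $\mathcal P$, with $S$ and $W$ constant.

The *Jordan structure* $\mathcal J(F,y_0)$ of a matrix function $F$ is the unordered list of the positive exponents in its local Smith form at $y_0$ [7]. For a list $\kappa$ of nonnegative integers put
$$s_j(\kappa)=\sum_i\min(\kappa_i,j),\qquad j\ge1 .$$
These numbers determine the positive entries of $\kappa$. To *split* a list is to replace each entry $\ell$ by the two entries $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. Note that
$$\min(\ell,2j)=\min(\lceil\ell/2\rceil,j)+\min(\lfloor\ell/2\rfloor,j).\tag{1}$$

If a matrix polynomial has right minimal indices $\varepsilon_i$, then its polynomial null vectors of degree less than $d$ form a space of dimension
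$$\sum_i\max(d-\varepsilon_i,0),\tag{2}$$
see [5]. These dimensions determine the $\varepsilon_i$.

Finally, let $F$ be a square matrix function, holomorphic on a disc, with $\det F\not\equiv0$. Let $q$ be a monic polynomial with all roots inside a circle in that disc, and let $C_q$ be its companion matrix. Denote by $\nu(F,q)$ the nullity of
$$\frac1{2\pi i}\oint F(y)\otimes(yI-C_q)^{-1}\,dy,$$
the matrix of multiplication by $F$ modulo $q$. This matrix is continuous in $F$ and $q$, so $\nu$ cannot decrease in a limit. The local Smith form and the Chinese remainder theorem give
$$\nu\big(F,(y-y_0)^j\big)=s_j(\mathcal J(F,y_0)),\qquad \nu\Big(F,\prod_h(y-y_h)\Big)=\sum_h\dim\ker F(y_h),\tag{3}$$
where the $y_h$ are distinct.

## 3. Preservation of the complete eigenstructure in a transform of degree $k$

In this section $\mathbb F$ is an algebraically closed field of any characteristic. The Dickson polynomials of the second kind are defined for all $j\in\mathbb Z$ by
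$$\psi_0=0,\qquad\psi_1=1,\qquad y\psi_j=\psi_{j+1}+\psi_{j-1}.$$
We have $\psi_{-j}=-\psi_j$, and $\deg\psi_j=|j|-1$ for $j\ne0$. By induction, $\lambda^j=-\psi_{j-1}+\lambda\psi_j$.

For any $n\times n$ Laurent polynomial $P=\sum_{j=-k}^kA_j\lambda^j$, palindromic or not, define
$$K_P(y)=\sum_{j=-k}^k\begin{pmatrix}\psi_jA_j&\psi_{j+1}A_j\\ \psi_{j-1}A_j&\psi_jA_j\end{pmatrix},\qquad N_P=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}K_P .$$
The degree of $K_P$ is at most $k$, and its structure at infinity is read from $y^{-k}K_P$. From $\psi_{-j}=-\psi_j$ we get
$$K_{P^*}=-K_P^T.\tag{4}$$

The ring $\mathcal R=\mathbb F[\lambda,\lambda^{-1}]$ is free over $\mathbb F[y]$ with basis $1,\lambda$. The formula for $\lambda^j$ shows that $N_P$ represents multiplication by $P$ in the coordinates $(u,v)\mapsto u+\lambda v$ of $\mathcal R^n$. In particular $N_{P_1P_2}=N_{P_1}N_{P_2}$ and $(I\ \ \lambda I)N_P=P(\lambda)(I\ \ \lambda I)$. Combining the last identity with its image under $\lambda\mapsto1/\lambda$ gives
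$$V N_P=\begin{pmatrix}P(\lambda)&0\\0&P(1/\lambda)\end{pmatrix}V,\qquad V=\begin{pmatrix}I&\lambda I\\ \lambda I&I\end{pmatrix}.\tag{5}$$

**Proposition 1.** *Let $P$ be as above, regular or singular. Let $\lambda_0\in\mathbb F\cup\{\infty\}$ and $y_0=\lambda_0+\lambda_0^{-1}$, with $y_0=\infty$ when $\lambda_0\in\{0,\infty\}$. Then $\operatorname{rank}K_P=2\operatorname{rank}P$, and the following hold.*

*(a) If $\lambda_0\ne\pm1$, then $\mathcal J(K_P,y_0)$ is the union, with repetitions, of $\mathcal J(P,\lambda_0)$ and $\mathcal J(P,\lambda_0^{-1})$.*

*(b) If $\lambda_0=\pm1$, then $\mathcal J(K_P,y_0)$ is obtained by splitting $\mathcal J(P,\lambda_0)$ and discarding zeros.*

*(c) The right (left) minimal indices of $K_P$ are obtained by splitting the right (left) minimal indices of $P$, zeros being kept.*

*(d) If $P^*=P$, then $K_P$ is skew-symmetric with zero diagonal, and its Pfaffian is $\pm p_P$.*

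*Proof.* We may work with $N_P$. Since $\det V=(1-\lambda^2)^n$, the statement on the rank follows from (5).

Let $y_0$ be finite. The Smith form of $\lambda^kP$ gives $P=E\operatorname{diag}(d_1,\dots,d_n)F$ with $E$ and $F$ invertible over $\mathcal R$. Then $N_E$ and $N_F$ are unimodular, so $N_P$ is equivalent over $\mathbb F[y]$ to the direct sum of the $2\times2$ matrices $N_{d_i}$. If $d_i=0$, then $N_{d_i}=0$. Otherwise $N_{d_i}$ is nonsingular with cokernel $\mathcal R/d_i\mathcal R$. Its elementary divisors therefore correspond to the Jordan blocks of multiplication by $y$ on that space.

The space is a direct sum of spaces $\mathcal R/(\lambda-\alpha)^\ell$, one for each root $\alpha\ne0$ of $d_i$, where $\ell$ is the multiplicity of $\alpha$. Now
$$y-(\alpha+\alpha^{-1})=\lambda^{-1}(\lambda-\alpha)(\lambda-\alpha^{-1}).$$
If $\alpha\ne\pm1$, this is $\lambda-\alpha$ times a unit of the summand, and we get one block of size $\ell$. If $\alpha=\pm1$, it is $(\lambda-\alpha)^2$ times a unit, and its $j$th power has nullity $\min(\ell,2j)$. By (1) the blocks have sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. This proves (b), and (a) for finite $y_0$.

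At infinity, $1/y=\lambda/(1+\lambda^2)$, so the rings of formal power series in $1/y$ and in $\lambda$ coincide. The matrix $V$ is invertible over this ring, and (5) gives
$$y^{-k}N_P=(1+\lambda^2)^{-k}\,V^{-1}\big(\lambda^kP(\lambda)\oplus\lambda^kP(1/\lambda)\big)V .$$
This completes the proof of (a).

For (c), the map $(u,v)\mapsto u+\lambda v$ sends pairs of vector polynomials in $y$ of degree less than $j$ injectively to Laurent polynomials with exponents in $[1-j,j]$. It is onto, since both spaces have dimension $2nj$. It also matches null vectors of $N_P$ with null vectors of $P$. Let $\varepsilon_i$ and $\eta_i$ be the right minimal indices of $P$ and $K_P$. By (2) and (1), for all $j\geq1$,
$$\sum_i\max(j-\eta_i,0)=\sum_i\max(2j-\varepsilon_i,0)=\sum_i\Big(\max(j-\lceil\varepsilon_i/2\rceil,0)+\max(j-\lfloor\varepsilon_i/2\rfloor,0)\Big).$$
This identifies the $\eta_i$. The substitution $\lambda\mapsto1/\lambda$ preserves the length of a range of exponents. Hence, by (2), the right minimal indices of $P^*$ are the left ones of $P$. The claim for the left indices now follows from (4).

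If $P^*=P$, then $K_P$ is skew-symmetric by (4). Its diagonal blocks are $\sum_{j\ge1}\psi_j(A_j-A_j^T)$, so its diagonal is zero. By (5), $\det K_P=\det P(\lambda)\det P(1/\lambda)=p_P^2$. $\Box$

**Remark 1.** Over $\mathbb C$, for $P=B+wC\in\mathcal P$,
$$N_P=I_2\otimes B+Z\otimes C,\qquad Z=\begin{pmatrix}-y&-2\\2&y\end{pmatrix},\tag{6}$$
because $Z$ represents multiplication by $w$. The matrix $M$ of [6] represents multiplication by $P$ in the basis $1,w$. Explicitly, $M=U^{-1}N_PU$ with the unimodular matrix $U=\left(\begin{smallmatrix}1&-y\\0&2\end{smallmatrix}\right)\otimes I_n$. So (b) holds for $M$ too. In the counterexample of [6], a chain of length $2$ becomes two chains of length $1$, as (b) predicts.

**Remark 2.** With $A_j=0$ for $|j|>k$,
$$K_P=\sum_{j=1}^{k+1}\psi_j(y)\begin{pmatrix}A_j-A_{-j}&A_{j-1}-A_{-j-1}\\ A_{j+1}-A_{1-j}&A_j-A_{-j}\end{pmatrix}.$$
Each block of each coefficient costs one matrix subtraction. The Newton correction needed by the Ehrlich–Aberth method is $p_P/p_P'=2/\operatorname{trace}(K_P^{-1}K_P')$.

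## 4. Local forms of T-palindromic polynomials

From now on the field is $\mathbb C$. Fix a finite $y_0=\lambda_0+\lambda_0^{-1}$ and put $z=y-y_0$. Let $e$ be the order of $z$ at $\lambda_0$, so that $e=2$ if $y_0=\pm2$ and $e=1$ otherwise. Write $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The first lemma is an analytic form of the classical splitting of Hermitian lattices [11]. It contains the known pairing of odd partial multiplicities at $\pm1$ [14].

**Lemma 1.** *Let $P\in\mathcal P$ be regular. There is a holomorphic invertible $X$, defined near $\{\lambda_0,\lambda_0^{-1}\}$, such that $D=X^*PX$ is a direct sum of scalar blocks $z^a$ and of blocks $z^awJ_0$, with $a\ge0$. Blocks of the second kind occur only if $y_0=\pm2$.*

*Proof.* Let $y_0\ne\pm2$, and take a local Smith form $EPF=\operatorname{diag}(z^{a_i})$ near $\lambda_0$. Put $X=F$ near $\lambda_0$ and $X=E^*$ near $\lambda_0^{-1}$. Then $X^*PX=\operatorname{diag}(z^{a_i})$ near $\lambda_0$. Both sides are invariant under $*$, so the identity also holds near $\lambda_0^{-1}$.

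Let $y_0=\pm2$, so that $w$ has a simple zero at $\lambda_0$. We use induction on the size of a germ $H=H^*$ with $\det H\not\equiv0$. Write $H=z^aw^bG$, with $b\in\{0,1\}$, $G$ holomorphic and $G(\lambda_0)\ne0$. Then $G^*=(-1)^bG$, so $G(\lambda_0)$ is symmetric if $b=0$ and skew-symmetric if $b=1$.

After a constant congruence, the leading block $G_{11}$ of size $1+b$ takes at $\lambda_0$ the value $G_0=1$ or $G_0=J_0$, respectively. Congruence by $\left(\begin{smallmatrix}I&-G_{11}^{-1}G_{12}\\0&I\end{smallmatrix}\right)$ removes both off-diagonal blocks. The matrix $\Delta=G_0^{-1}G_{11}$ satisfies $\Delta(\lambda_0)=I$ and $\Delta^*G_0=G_0\Delta$. Define $Y=\Delta^{-1/2}$ by the binomial series. Then $Y^*G_0=G_0Y$, and so $Y^*G_{11}Y=G_0Y\Delta Y=G_0$. This splits off one block of the required form. $\Box$

The *reduced structure* $\mu(P,y_0)$ is the list with an entry $a$ for each block $z^a$ and two entries $a,a+1$ for each block $z^awJ_0$. Zero entries are ignored when lists are compared.

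If $y_0\ne\pm2$, this list is $\mathcal J(P,\lambda_0)$. If $y_0=\pm2$, it arises from $\mathcal J(P,\lambda_0)$ by halving each even entry and replacing each pair $2a+1,2a+1$ by $a,a+1$. In both cases
$$s_{ej}(\mathcal J(P,\lambda_0))=e\,s_j(\mu(P,y_0)),\tag{7}$$
and by Proposition 1 the list $\mathcal J(K_P,y_0)$ consists of two copies of $\mu(P,y_0)$.

The next lemma says that every small deformation of $D$ is realized without raising the degree. It is a versality statement in the sense of Arnold [1]. For small $\delta>0$ let $\Omega=\{\lambda:|z|<\delta\}$. Let $\mathcal H$ be the Banach space of bounded holomorphic $n\times n$ functions $H=H^*$ on $\Omega$.

**Lemma 2.** *Let $P$ and $D$ be as in Lemma 1, and let $\delta$ be small. On a neighbourhood of $D$ in $\mathcal H$ there are holomorphic maps $H\mapsto P_H\in\mathcal P$ and $H\mapsto X_H$, with $X_H$ bounded, holomorphic and invertible on $\Omega$, such that $P_D=P$ and $X_H^*P_HX_H=H$.*

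*Proof.* Choose $\delta$ so that $X^{\pm1}$ are holomorphic on $\overline\Omega$ and $\det P$ has no zeros there other than $\lambda_0^{\pm1}$. Congruence by $X$ is an automorphism of $\mathcal H$, so it suffices to treat a neighbourhood of $P$.

For $H\in\mathcal H$, let $\Pi_H$ be the sum of the principal parts of $P^{-1}H$ at its poles in $\Omega$. Put
$$R_H=P^{-1}H-\Pi_H,\qquad L_H=P\,\Pi_H=H-PR_H .$$
The function $L_H$ is rational, and it is holomorphic in $\Omega$. Since $\Pi_H$ is bounded at $0$ and $\infty$, the only poles of $L_H$ are at these two points, and they have order at most $k$. Hence $L_H+L_H^*\in\mathcal P$. By Cauchy's estimates and the maximum principle, $L_H$ and $R_H$ are bounded linear functions of $H$.

Consider the holomorphic map of $\mathcal H$ into itself given by
$$\Psi(H)=\big(I+\tfrac12R_H\big)^*\Big(P+\tfrac12(L_H+L_H^*)\Big)\big(I+\tfrac12R_H\big).$$
We have $\Psi(0)=P$ and $\Psi'(0)H=\frac12(L_H+PR_H)+\frac12(L_H+PR_H)^*=H$. The inverse function theorem in Banach spaces gives the result. $\Box$

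We shall twice use the following consequence. Replace each block $z^awJ_0$ of $D$ by
$$z^a\begin{pmatrix}\varepsilon&w\\-w&0\end{pmatrix},\qquad\varepsilon\neq0,$$
which has partial multiplicities $2a$ and $2a+2$. Lemma 2 then shows:

$(\dagger)$ *Every regular $P\in\mathcal P$ is a limit of regular polynomials in $\mathcal P$ that have the same reduced structure at $y_0$ and whose local form $D$ is diagonal.*

## 5. Application to arbitrary reductions

Let $\mathcal W$ be an open set of pairs $(P,y)\in\mathcal P\times\mathbb C$ with $P$ regular, and let $r\geq1$ be an integer. An *$r$-fold reduction of size $m$* on $\mathcal W$ is a continuous map $(P,y)\mapsto T_P(y)\in\mathbb C^{m\times m}$, holomorphic in $y$, such that at every $(P,y_0)\in\mathcal W$:

- **(R1)** the order of $\det T_P$ at $y_0$ is $r$ times the order of $p_P$;
- **(R2)** if $y_0\ne\pm2$ and $\lambda_0$ is a semisimple eigenvalue of $P$, then $y_0$ is a semisimple eigenvalue of $T_P$.

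For $r=2$ these are the first properties of $M$ established in [6]. Both $M$ and $K_P$ are $2$-fold reductions. By (R1), the quotient $\det T_P/p_P^{\,r}$ has no zeros or poles. It is jointly continuous in $(P,y)$, by Cauchy's formula on small circles that avoid the zeros of $p_P$.

Below, "Lipschitz" and "$C^1$" refer to $(P,y)$ as real variables. Constructions that use complex conjugation or norms are therefore allowed.

### 5.1. Jordan structure

The definition prescribes no Jordan structure at $\pm2$ or at defective eigenvalues. Nevertheless, no freedom is left there. The first half of the proof below is a Newton polygon argument of Lidskii type [15].

**Proposition 2.** *Let $T$ be a locally Lipschitz $r$-fold reduction on $\mathcal W$. For every $(P,y_0)\in\mathcal W$, including $y_0=\pm2$, the list $\mathcal J(T_P,y_0)$ consists of $r$ copies of $\mu(P,y_0)$.*

*Proof.* Put $\kappa=\mathcal J(T_P,y_0)$ and $\mu=\mu(P,y_0)$, and fix $j\ge1$. We show that $s_j(\kappa)=r\,s_j(\mu)$.

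*Upper bound.* Take $X$ and $D$ from Lemma 1. Choose $E\in\mathcal P$ such that $X^*EX=I$ at $\lambda_0$. If $\lambda_0=\pm1$, the required value $E(\lambda_0)$ is symmetric, and $E$ can be taken constant. Otherwise any value can be prescribed.

For a small complex number $z$, evaluate the reduction of the polynomial $P+z^jE$ at the point $y_0+z$, and put
$$g(z)=\det T_{P+z^jE}(y_0+z).$$
By the Lipschitz condition, this matrix is $T_P(y_0+z)+O(|z|^j)$. After the transformations that bring $T_P$ to its local Smith form, its $i$th row is $O(|z|^{\min(\kappa_i,j)})$, where $\kappa$ is padded with zeros. Hence $g(z)=O(|z|^{s_j(\kappa)})$.

By (R1), $|g(z)|$ lies between two positive constant multiples of $|\det(D+z^jX^*EX)|^r$, evaluated at a point $\lambda$ near $\lambda_0$ with $y=y_0+z$. For each block of $D$, divide the corresponding rows of $D+z^jX^*EX$ by the scalar factor $z^a$ or $z^aw$ of the block if that factor has order less than $ej$. Divide them by $z^j$ otherwise.

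As $\lambda\to\lambda_0$, the resulting matrix tends to a block diagonal matrix with blocks $1$, $2$, $J_0$ or $I_2$. This limit is nonsingular. So the determinant has order $s_{ej}(\mathcal J(P,\lambda_0))$ at $\lambda_0$. By (7), $|g(z)|\ge c|z|^{r s_j(\mu)}$ for some $c>0$. Therefore $s_j(\kappa)\le r\,s_j(\mu)$.

*Lower bound.* Suppose first that $D=\operatorname{diag}(z^{\mu_i})$. Put $q_a=\prod_{h=1}^a(z-h\varepsilon)$, with $q_0=1$. Applying Lemma 2 to $\operatorname{diag}(q_{\mu_i})$ gives polynomials $P_\varepsilon\in\mathcal P$ that tend to $P$ as $\varepsilon\to0$.

For small $\varepsilon\ne0$ the points $y_0+h\varepsilon$, $1\le h\le j$, differ from $\pm2$. At either preimage of $y_0+h\varepsilon$, the Jordan structure of $P_\varepsilon$ consists of $\#\{i:\mu_i\ge h\}$ ones. By (R1), (R2) and (3),
$$\nu(T_{P_\varepsilon},q_j)=\sum_{h=1}^j r\,\#\{i:\mu_i\ge h\}=r\,s_j(\mu).$$
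Letting $\varepsilon\to0$ gives $s_j(\kappa)=\nu(T_P,z^j)\ge r\,s_j(\mu)$.

For general $D$, this inequality holds for the approximating polynomials in $(\dagger)$. It passes to $P$ because $\nu$ cannot decrease in a limit. $\Box$

**Remark 3.** The structures $\{2\}$ and $\{1,1\}$ at $\lambda=1$ have the same reduced structure, and so do $\{4,2\}$ and $\{3,3\}$. No locally Lipschitz reduction can separate them by its Jordan structure at $y=2$. The loss of information in Proposition 1(b) is therefore not a defect of $K_P$ or $M$.

### 5.2. Multiplicity, size and degree

For $\eta\in\mathbb C$ and $x=(x_1,x_2,x_3)\in\mathbb C^3$, consider the T-palindromic matrix
$$Q_{\eta,x}(\lambda)=\begin{pmatrix}y-\eta+x_1&x_2+wx_3\\ x_2-wx_3&y-\eta-x_1\end{pmatrix}.$$
At $x=0$ it has a semisimple double eigenvalue over $y=\eta$. We move this eigenvalue once around a branch point. The proof uses the standard link between linear determinantal representations of quadrics and Clifford algebras [4].

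**Lemma 3.** *Let $\gamma$ be a circle with one of the points $\pm2$ inside it and the other outside. Let $P_{\eta,x}\in\mathcal P$ depend holomorphically on $(\eta,x)$ near $\gamma\times\{0\}$. Suppose that, for $y$ near $\gamma$,*
$$P_{\eta,x}(\lambda)=U_1\,\big(Q_{\eta,x}(\lambda)\oplus I_{n-2}\big)\,U_2,$$
*with $U_1,U_2$ invertible and continuous in $(\eta,x,\lambda)$. If a $C^1$ $r$-fold reduction $T$ is defined near $(P_{\eta,0},\eta)$ for all $\eta\in\gamma$, then $r$ is even.*

*Proof.* For $y\in\gamma$ and small $\xi=(x_0,x)\in\mathbb C^4$, put $\Theta_y(\xi)=T_{P_{y-x_0,x}}(y)$. At a point $\lambda$ over $y$, the matrix $Q_{y-x_0,x}(\lambda)$ vanishes for $\xi=0$, and its determinant is
$$f(\xi)=x_0^2-x_1^2-x_2^2+(y^2-4)x_3^2 .$$
By Proposition 2, $\Theta_y(0)$ has nullity $2r$, and $\Theta_y(\xi)$ has nullity at least $r$ when $f(\xi)=0$. By (R1), $\det\Theta_y(\xi)=(c+o(1))f(\xi)^r$ as $\xi\to0$, with $c\ne0$.

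Fix $y$ and choose bases in which $\Theta_y(0)=0_{2r}\oplus I$. For real $t\to0$, the Schur complement of the trailing block of $\Theta_y(t\xi)$ is $t\,\Gamma(\xi)+o(t)$. Here $\Gamma$ is the leading $2r\times2r$ block of the real differential of $\Theta_y$ at $0$. Hence, with a new constant $c\neq0$,
$$\det\Gamma(\xi)=c\,f(\xi)^r,\qquad\operatorname{rank}\Gamma(\xi)\le r\ \text{ if }f(\xi)=0.\tag{8}$$

Write $\Gamma=\Gamma'+\Gamma''$, with $\Gamma'$ complex linear and $\Gamma''$ antilinear. For $|\zeta|=1$ we have $\Gamma(\zeta\xi)=\zeta\big(\Gamma'(\xi)+\zeta^{-2}\Gamma''(\xi)\big)$. So $\Gamma'(\xi)+\tau\Gamma''(\xi)$ satisfies (8) whenever $|\tau|=1$. Its minors are polynomials in $\tau$, so it satisfies (8) for $\tau=0$ as well.

In particular $\Gamma'(1,0,0,0)$ is invertible, and we can write
$$\Gamma'(1,0,0,0)^{-1}\Gamma'(\xi)=x_0I+x_1Y_1+x_2Y_2+x_3Y_3 .$$
Suppose that $\rho^2=x_1^2+x_2^2-(y^2-4)x_3^2$ is nonzero. By (8), the $2r\times2r$ matrix $\sum x_iY_i$ has eigenspaces of dimension at least $r$ for both $\rho$ and $-\rho$. Its square is therefore $\rho^2I$. By continuity this holds for all $x$, which means that
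$$Y_1^2=Y_2^2=I,\qquad Y_3^2=-(y^2-4)I,\qquad Y_iY_l=-Y_lY_i\quad(i\ne l).$$
Consequently $Y=Y_1Y_2Y_3$ commutes with $Y_1$ and $Y_2$, and $Y^2=(y^2-4)I$. Let $d_\pm$ be the dimensions of the two eigenspaces of $Y$. Then $d_++d_-=2r$ and
$$(\operatorname{trace}Y)^2=(d_+-d_-)^2(y^2-4).$$

The matrix $\Gamma(\xi)$ represents the map from the kernel of $\Theta_y(0)$ to its cokernel induced by the differential. A different choice of bases thus replaces $Y$ by a similar matrix. The rank of $\Theta_y(0)$ is constant on $\gamma$, so the bases can locally be chosen continuously in $y$. Since $T$ is $C^1$, the function $\operatorname{trace}Y$ is well defined and continuous on $\gamma$.

The integer $(d_+-d_-)^2$ is then constant on $\gamma$. If it were nonzero, $y^2-4$ would have a continuous square root on $\gamma$. This is impossible, because its winding number is $1$. So $d_+=d_-=r$. On an eigenspace of $Y$ the matrices $Y_1$ and $Y_2$ are invertible and anticommute. Taking determinants gives $(-1)^r=1$. $\Box$

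Let $\mathcal P^\circ$ be the set of $P\in\mathcal P$ for which $A_k$, $P(1)$ and $P(-1)$ are nonsingular. These are the regular polynomials without the eigenvalues $0,\pm1,\infty$.

**Proposition 3.** *(a) Let $P\in\mathcal P$ be regular and let $y_0\in\mathbb C$. A $C^1$ $r$-fold reduction exists on some neighbourhood of $(P,y_0)$ if and only if at least one of the following holds:*

- *$r$ is even;*
- *$y_0\ne\pm2$;*
- *$y_0=\pm2$, and $\mathcal J(P,\lambda_0)$ is empty, has a single entry, or equals $\{1,1\}$.*

*(b) Let $n\ge2$, and let $T$ be a $C^1$ $r$-fold reduction of size $m$ on $\mathcal P^\circ\times\mathbb C$. Then $r$ is even and $m\ge rn\ge2n$. If every $T_P$ is a polynomial in $y$ of degree at most $d$, then $md\ge rnk\ge2nk$. The transform $K_P$ attains the bounds $2n$ and $2nk$.*

*Proof.* (a) For even $r$ take $I_{r/2}\otimes K_P$. For $y_0\ne\pm2$ take $I_r\otimes P(\lambda(y))$, where $\lambda(y)$ is a local branch of the inverse of $y$.

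The third condition says that $\mu(P,y_0)$ has at most one positive entry, that is, $\dim\ker K_P(y_0)\le2$. This inequality persists at nearby pairs. By Proposition 1(a), at those pairs every semisimple eigenvalue $\lambda\ne\pm1$ is simple. Hence $p_P(y)I_r$ is a reduction there.

Conversely, let $y_0=\pm2$, suppose that $\mu(P,y_0)$ has at least two positive entries, and let $T$ be a $C^1$ reduction near $(P,y_0)$. Since its domain is open, we may replace $P$ by nearby polynomials. By $(\dagger)$ we may assume that $D=\operatorname{diag}(z^{\mu_i})$ with $\mu_1,\mu_2\ge1$. Apply Lemma 2 to
$$\operatorname{diag}\big(z(z-\varepsilon)^{\mu_1-1},\ z(z-\varepsilon)^{\mu_2-1},\ (z-\varepsilon)^{\mu_3},\dots,(z-\varepsilon)^{\mu_n}\big)$$
with small $\varepsilon\ne0$. This gives a nearby polynomial with Jordan structure $\{2,2\}$ at $\lambda_0$. Its local form is $zI_2\oplus I_{n-2}=Q_{y_0,0}\oplus I_{n-2}$.

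Now apply Lemma 2 at this polynomial, with $H=Q_{\eta,x}\oplus I_{n-2}$ and $(\eta,x)$ near $(y_0,0)$. The resulting family satisfies the hypotheses of Lemma 3 on a small circle around $y_0$. So $r$ is even.

(b) Let $\gamma$ be the circle $|y-2|=1$, and take
$$P_{\eta,x}=y^{k-1}\big(Q_{\eta,x}\oplus yI_{n-2}\big).$$
Then $P_{\eta,0}\in\mathcal P^\circ$ for $\eta\in\gamma$, and Lemma 3 shows that $r$ is even.

For $P=y^{k-1}(y-1)I_n\in\mathcal P^\circ$, conditions (R1) and (R2) give $\dim\ker T_P(1)=rn$. Hence $m\ge rn$. For the same $P$, the determinant of $T_P$ has $rnk$ zeros counted with multiplicity, so $md\ge rnk$. $\Box$

**Remark 4.** In (a), "$C^1$" cannot be weakened to "locally Lipschitz". Let $n=2$ and $k=1$. Every $P=B_0+yB_1+wC$ near $(y-2)I_2$ is carried to some $Q_{\eta,x}$ by congruence with $B_1^{-1/2}$, and $(\eta,x)$ is holomorphic in $P$. Put
$$T_P(y)=\begin{pmatrix}y-\eta&\|x\|\\ \big(x_1^2+x_2^2-(y^2-4)x_3^2\big)/\|x\|&y-\eta\end{pmatrix},$$
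with lower left entry $0$ when $x=0$. This map is locally Lipschitz, and $\det T_P=\det Q_{\eta,x}$. If $x\ne0$, then $Q_{\eta,x}(\lambda)\ne0$ for $\lambda\ne\pm1$, so semisimple eigenvalues $\lambda\neq\pm1$ are simple. If $x=0$, then $T_P=(y-\eta)I_2$. Thus $T$ is a $1$-fold reduction near $((y-2)I_2,\,2)$, where no $C^1$ one exists.

### 5.3. Linear reductions

We use the following case of a theorem of Jacobson and Rickart [12]. Let $n\ge2$, and let $\Phi:\mathbb C^{n\times n}\to\mathbb C^{m\times m}$ be linear, with $\Phi(I)=I$ and $\Phi(X^2)=\Phi(X)^2$ for all $X$. Then $\Phi$ is the direct sum of a homomorphism and an antihomomorphism. Consequently, up to a fixed similarity, $\Phi(X)$ is a direct sum of copies of $X$ and $X^T$.

**Proposition 4.** *Let $n\ge2$. Let $P\mapsto T_P$ be a linear map from $\mathcal P$ to the $2n\times2n$ matrix polynomials of degree at most $k$, and suppose that it is a reduction on $\mathcal P^\circ\times\mathbb C$. Then there are constant invertible matrices $U_1,U_2$ such that $T_P=U_1K_PU_2$ for all $P\in\mathcal P$.*

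*Proof.* By Proposition 3(b), $r=2$. Fix $y_1=\lambda_1+\lambda_1^{-1}\ne\pm2$. For any $P\in\mathcal P$ and all large $c$, the polynomial $P+c(y-y_1)^kI$ lies in $\mathcal P^\circ$ and has the same value as $P$ at $\lambda_1$.

If $P(\lambda_1)=0$, Proposition 2 shows that the transforms of these polynomials vanish at $y_1$. By linearity $T_P(y_1)=0$. Hence
$$T_P(y_1)=\Phi(P(\lambda_1))$$
for a linear map $\Phi$ on $\mathbb C^{n\times n}$, which depends on $\lambda_1$. By Proposition 2 again, $\operatorname{rank}\Phi(X)=2\operatorname{rank}X$ for every $X$.

Since $y_1\neq\pm2$ is arbitrary, $T_{y^jP}=y^jT_P$ whenever $P$ and $y^jP$ are both in $\mathcal P$. Let $S$ and $W$ be constant, with $S$ symmetric and $W$ skew-symmetric. Then $y^kS$ and $y^{k-1}wW$ belong to $\mathcal P$. The bound on the degree therefore forces $T_S$ to be constant and $T_{wW}$ to have degree at most $1$. The constant matrix $T_I$ has rank $2n$. After multiplying by its inverse, we may assume that $\Phi(I)=I$ for every $\lambda_1$.

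If $E$ is idempotent, then $\operatorname{rank}\Phi(E)+\operatorname{rank}(I-\Phi(E))=2n$, so $\Phi(E)$ is idempotent. Let $E,F$ be idempotents with $EF=FE=0$. Applying the same fact to $E+F$ gives $\Phi(E)\Phi(F)+\Phi(F)\Phi(E)=0$. It follows that $\Phi(X^2)=\Phi(X)^2$ for diagonalizable $X$, and by density for all $X$. The Jacobson–Rickart theorem gives an invertible $G$, depending on $\lambda_1$, such that
$$T_S=G(I_2\otimes S)G^{-1},\qquad T_{wW}(y_1)=w(\lambda_1)\,G\big(\operatorname{diag}(\pm1,\pm1)\otimes W\big)G^{-1}.$$

Since $T_S$ does not depend on $y_1$, one constant similarity makes $T_S=I_2\otimes S$ for all $S$. Each $G$ then commutes with all these matrices. The symmetric matrices generate the algebra $\mathbb C^{n\times n}$, so $G=g\otimes I_n$ for a $2\times2$ matrix $g$. Therefore
$$T_{wW}=\widehat Z(y)\otimes W,\qquad\widehat Z(y)^2=(y^2-4)I_2 .$$

Taking $W\ne0$ shows that $\widehat Z=yZ_1+2Z_0$ with $Z_0,Z_1$ constant. Comparing coefficients gives $Z_1^2=I$, $Z_0^2=-I$ and $Z_0Z_1=-Z_1Z_0$. In particular $Z_1$ is similar to $-Z_1$, so there is $v\neq0$ with $Z_1v=-v$. In the basis $v,Z_0v$, the matrix $\widehat Z$ becomes the matrix $Z$ of (6). After this last constant similarity, $T_P=I_2\otimes B+Z\otimes C=N_P$. $\Box$

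## 6. Conclusions and future work

The theorem of Gemignani and Noferini extends to all eigenvalues and to minimal indices once $M$ is replaced by the transform $K_P$ of degree at most $k$. For regular complex polynomials, the splitting of Jordan chains at $\pm1$ is shared by all locally Lipschitz reductions. For $n\ge2$, the doubling of the spectrum is unavoidable for $C^1$ reductions on $\mathcal P^\circ\times\mathbb C$, and $K_P$ is the unique smallest linear choice in the sense of Proposition 4.

Three questions are not settled here.

1. Proposition 2 assumes that $P$ is regular. It would be interesting to know what a reduction defined on all of $\mathcal P$ must do to singular polynomials.
2. A polynomial of odd degree falls under Proposition 1 after multiplication by $\lambda+1$, as in [6]. The results of Section 5 are proved only for even degree.
3. All the results are exact statements. The behaviour in floating point arithmetic of a root finder based on $K_P$ remains to be studied.
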